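# Which Kernel-Based Proper Scores Disentangle? A Classification via Finite Reflection Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel spherical score evaluates a generative model from its samples, and its expectation factorizes over independent parts of the output, such as regions of an image. Gruber (2025) asked whether other kernel-based proper scores can be disentangled in this way. We determine all smooth ones that can. For nonnegative kernels, and up to affine rescaling, there is exactly one for each edge graph of a Wythoff polytope with reflection-invariant edge multiplicities. A Wythoff polytope is the convex hull of an orbit of a finite reflection group. The segment gives the kernel spherical score, and polygons give Schatten norms of the covariance operator. Simplices, the icosahedron and the $E_8$ root polytope give further scores. All of them can be estimated from samples and are strictly proper for the RBF and Laplacian kernels. We assume no formula for the score and no particular rule for combining the parts. We also determine which scores remain proper for kernels with negative values. Last, if the parts only need to be uncorrelated in feature space, the kernel spherical score is the unique solution, even without smoothness.

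## 1 Introduction

### 1.1 Motivation

A single number for the error of a generative model does not tell us where the model fails. If the output consists of independent parts, we would like to score each part and recover the overall score from the results. The log score allows this, but it needs a likelihood, which many generative models do not provide.

Kernel-based scores only need samples. Gruber, Ziegler and Buettner (2024) showed that the cosine similarity of mean embeddings factorizes over uncorrelated pixel clusters, and used this to locate failures of image generators. Gruber (2025) restated the result for the kernel spherical score of Huszár (2013). In Section 5.2 of that thesis, he asked whether other kernel-based proper scores share the property. We answer this question by a classification.

### 1.2 Overview

Proper scores correspond to concave entropies (Gneiting and Raftery, 2007; Waghmare and Ziegel, 2025). On finite spaces, those with an unbiased estimator from finitely many model samples are the polynomial ones (Frongillo, Kimpara and Waggoner, 2022). These characterizations leave an infinite-dimensional choice and do not address independent parts. The closest result on factorization is due to Aubrun and Nechita (2011), who proved that the only symmetric multiplicative norms on sequences are the $\ell_p$ norms. In our setting, this concerns the identity kernel.

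Reflection groups are a known source of convexity, through the chessboard estimates of Fröhlich et al. (1978). Conlon and Lee (2017) used them to construct graphs whose homomorphism densities define norms of the *kernel*. We instead fix a positive semi-definite kernel and vary the *distribution*, which admits different graphs, including non-bipartite ones. Gadde and Jain (2026) showed that a sufficient criterion for entanglement monotones, formulated in terms of reflections, holds exactly for Cayley graphs of finite Coxeter groups. Our axioms mention neither graphs nor reflections, and most of the work lies in deriving both.

The **main results** are the following.

- We classify all smooth kernel-based proper scores that disentangle (Theorem 1; Sections 2 to 5).
- We show that these scores extend to general outcome spaces and can be estimated from samples (Theorem 2; Section 2).
- We characterize the kernel spherical score by disentanglement under vanishing kernel alignment (Theorem 3; Section 3.2).
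- We determine which scores remain proper for signed kernels (Theorem 4; Section 5.2).

### 1.3 Preliminaries

In this section, we define the scores to be classified and the graphs that index them.

#### 1.3.1 Kernel-Based Proper Scores

We call a kernel $k$ on $\mathcal Y$ **admissible** if it is positive semi-definite (p.s.d.), nonnegative, and satisfies $k(y,y)=1$. Examples are the RBF kernel, the Laplacian kernel and the identity kernel $\mathbf 1_{x=y}$. Tensor products of admissible kernels are admissible.

We write $\phi$ for the feature map, $\mu_P=\int\phi\,dP$ for the mean embedding and $\Sigma_P=\int\phi\otimes\phi\,dP$ for the covariance operator. Points $x,y$ are **orthogonal** if $k(x,y)=0$. Two measures on a finite set are orthogonal if their supports are.

Our axioms only concern finite outcome spaces, which covers the empirical distributions of generated samples.

**Definition 1.** A **kernel-based proper score** assigns a real number $S_k(P,y)$ to every admissible kernel $k$ on a finite set $\mathcal Y$, every distribution $P$ on $\mathcal Y$ and every $y\in\mathcal Y$. With $S_k(P,Q):=\mathbb E_{Y\sim Q}[S_k(P,Y)]$, we require the following.

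1. *Only kernel values matter.* If $\pi:\mathcal Y\to\mathcal Y'$ satisfies $k'(\pi x,\pi y)=k(x,y)$, then $S_k(P,y)=S_{k'}(\pi_*P,\pi y)$.
2. *Continuity.* $S_k(P,y)$ is continuous in $(k,P)$.
3. *Propriety.* $S_k(P,Q)\ge S_k(Q,Q)$, strictly if $P\ne Q$ and the matrix $k$ is nonsingular.

The score is **smooth** if each map $(k,P)\mapsto S_k(P,y)$ extends to a $C^\infty$ function on a neighborhood of its compact domain.

The kernel score $\|\mu_P\|^2-2\langle\mu_P,\phi(y)\rangle$ and the kernel spherical score $-\langle\mu_P,\phi(y)\rangle/\|\mu_P\|$ are smooth examples. More generally, smoothness holds for any smooth function of finitely many expectations of smooth statistics of the Gram matrix of $y$ and the model samples. We often omit the subscript $k$.

#### 1.3.2 Disentanglement

**Definition 2.** The score $S$ **disentangles** if there is a function $\Phi:\mathbb R^2\to\mathbb R$ such that
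$$
S_{k\otimes k'}(P\otimes P',Q\otimes Q')=\Phi\big(S_k(P,Q),\,S_{k'}(P',Q')\big)
\tag{1}
$$
for all kernels and distributions.

It **disentangles under vanishing alignment** if (1) remains true when $P\otimes P'$ and $Q\otimes Q'$ are replaced by any couplings with mean embeddings $\mu_P\otimes\mu_{P'}$ and $\mu_Q\otimes\mu_{Q'}$.

No regularity of $\Phi$ is assumed. The second notion uses the hypothesis of Gruber et al. (2024) that the centered kernel alignment of the two parts is zero. For the RBF and Laplacian kernels, this hypothesis is equivalent to independence.

#### 1.3.3 Wythoff Graphs

A *graph* $F=(V,E)$ is finite, may have multiple edges, and has no loops. We write $n=|V|$ and $m(v,w)$ for the number of edges joining $v$ and $w$. For finite signed measures $\nu_v$ on $\mathcal Y$, the homomorphism density is
$$
t_F\big((\nu_v)_{v\in V}\big):=\int\prod_{vw\in E}k(x_v,x_w)\prod_{v\in V}\nu_v(dx_v).
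$$
We write $t_F(\nu)$ if all $\nu_v$ equal $\nu$. If $F$ is vertex-transitive, $t_F(\nu';\nu)$ denotes the value with $\nu'$ at one vertex and $\nu$ at all others.

**Definition 3.** A convex polytope of positive dimension is a **Wythoff polytope** if the reflection in the perpendicular bisector of each edge maps the polytope to itself. We call these maps *edge reflections* and the bisectors *mirrors*. A **Wythoff graph** is the edge graph of such a polytope, with positive integer multiplicities that are invariant under all edge reflections.

The edge reflections act transitively on the vertices. The Wythoff polytopes are the convex hulls of orbits of finite reflection groups, and they can be listed by ringed Coxeter diagrams (Coxeter, 1973). They include all regular polytopes and permutohedra. Our proofs only use Definition 3.

### 1.4 The Classification of Disentangling Scores

For a Wythoff graph $F$, we define the **polytope score**
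$$
S^F_k(P,y):=-\frac{t_F(\delta_y;P)}{t_F(P)^{1-1/n}}.
\tag{2}
$$
The numerator places the target at one vertex and independent model samples at the others, and takes the expected product of the kernel along the edges.

**Theorem 1.** *The smooth kernel-based proper scores that disentangle are exactly the scores $\alpha S^F+\beta$, where $\alpha>0$, $\beta\in\mathbb R$ and $F$ is a Wythoff graph. The score determines $F$ up to isomorphism.*

The following table gives examples, with simple edges in the first three rows.

| Polytope | Kernel | Negative entropy $t_F(P)^{1/n}$ |
|---|---|---|
| Segment | Any | $\lVert\mu_P\rVert$ (kernel spherical score) |
| $n$-gon | Any | $(\operatorname{tr}\Sigma_P^n)^{1/n}$ |
| Simplex with $n$ vertices | RBF | $L^n$ norm of a Gaussian smoothing of $P$, up to a factor |
| Any with $n$ vertices | Identity | $\lVert P\rVert_n$ (pseudospherical score) |

**Theorem 2.** *Let $F$ be a Wythoff graph, and let $k$ be a measurable admissible kernel with separable feature space on any measurable space. Then $S^F_k$ is well defined and proper, and (1) holds for such kernels with $\Phi(s,s')=-ss'$. It is strictly proper if $\mu_\nu\ne0$ for every nonzero finite signed measure $\nu$. For the empirical distribution $\hat P_N$ of $N$ independent samples from $P$, we have $S_k^F(\hat P_N,y)\to S_k^F(P,y)$ almost surely.*

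The condition for strict propriety holds for the RBF and Laplacian kernels (Sriperumbudur, Fukumizu and Lanckriet, 2011).

**Theorem 3.** *Up to positive affine rescaling, the kernel spherical score is the only kernel-based proper score, smooth or not, that disentangles under vanishing alignment.*

Some kernels, such as the cosine similarity, take negative values. We say that $S^F$ is **proper for signed kernels** if, for every p.s.d. kernel with unit diagonal on a finite set, $t_F(P)\ge0$ for all $P$ and (2) is proper. Here, (2) is read as zero when $t_F(P)=0$.

**Theorem 4.** *A polytope score is proper for signed kernels if and only if every edge of the polytope that is contained in a mirror has even multiplicity.*

With simple edges, for example, polygons and cubes satisfy this condition, and the tetrahedron does not.

## 2 Proper Scores Induced by Wythoff Polytopes

In this section, we prove Theorem 2. The main step is a Hölder inequality, for which we adapt the reflection argument of Fröhlich et al. (1978) and Conlon and Lee (2017).

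**Lemma 1.** *Let $F$ be a Wythoff graph. Assume that $k$ is as in Theorem 2, or that $k$ is a signed kernel and $F$ satisfies the condition of Theorem 4. Then, for finite nonnegative measures $\nu_v$, we have $t_F(\nu_v)\ge0$ and*
$$
\big|t_F((\nu_v)_v)\big|\le\prod_{v\in V}t_F(\nu_v)^{1/n}.
\tag{3}
$$

*Proof.* Let $\sigma$ be an edge reflection. Write $V=L\sqcup\sigma L\sqcup M$, where $M$ consists of the vertices in the mirror and $L$ of those strictly on one side. An edge from $L$ to $\sigma L$ shares a relative interior point with its image. It therefore equals its image and has the form $\{v,\sigma v\}$.

Fix $x_M\in\mathcal Y^M$. Let $W(x_M)$ be the product of the kernel over the edges inside $M$. Under either assumption, $W\ge0$. Let $\eta$ be the measure on $\mathcal Y^L$ obtained by weighting $\bigotimes_{v\in L}\nu_v$ with the product of the kernel over the edges that meet $L$ but not $\sigma L$. Define $\eta'$ in the same way from $(\nu_{\sigma v})_{v\in L}$. Then
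$$
t_F((\nu_v)_v)=\int W(x_M)\,\langle\eta,\eta'\rangle\prod_{v\in M}\nu_v(dx_v),
\tag{4}
$$
where
$$
\langle\eta,\eta'\rangle:=\iint\prod_{v\in L}k(x_v,x_v')^{m(v,\sigma v)}\,\eta(dx)\,\eta'(dx').
$$
This bilinear form is p.s.d., so $t_F(\nu)\ge0$.

*Folding towards $L$* means replacing $\nu_{\sigma v}$ by $\nu_v$ for all $v\in L$. By the Cauchy–Schwarz inequality, the square of (4) is at most the product of the values obtained by folding towards $L$ and towards $\sigma L$. Hence, among the finitely many assignments $V\to\{\nu_v:v\in V\}$, those maximizing $|t_F|$ are closed under folding.

Order the vertices $v_1,\dots,v_n$ by strictly decreasing values of a generic linear functional $\ell$. Suppose that a maximizer is constant on $v_1,\dots,v_j$. The vertex $v_{j+1}$ has a neighbor $a$ with a larger value of $\ell$. Use the reflection of this edge, with $a\in L$. For every $v\in\sigma L$, the vector $\sigma v-v$ is a positive multiple of $a-v_{j+1}$, so $\sigma v$ precedes $v$. Folding towards $L$ thus gives a maximizer that is constant on $v_1,\dots,v_{j+1}$.

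By induction, $|t_F((\nu_v)_v)|\le\max_v t_F(\nu_v)$. Rescaling the individual measures gives (3). ∎

*Proof of Theorem 2.* We have $t_F(\nu)>0$ for every nonzero $\nu\ge0$. Indeed, by separability some feature-space ball of radius $1/2$ has positive mass, and $k\ge1/2$ within it.

By (3), $S^F(P,Q)\ge-t_F(Q)^{1/n}=S^F(Q,Q)$. The product rule follows from Fubini's theorem. Consistency is the strong law for V-statistics with bounded kernels.

For strict propriety, we first note that injectivity of the embedding on signed measures passes to tensor products. Suppose that $\eta$ annihilates all products $f\otimes f'$ of functions from two feature spaces. For fixed $f'$, the measure $A\mapsto\int_{A\times\mathcal Y'}f'\,d\eta$ vanishes by injectivity for the first factor. Then $\eta(A\times\cdot)$ vanishes by injectivity for the second. Pushing measures to the diagonal shows that injectivity also passes to powers $k^j$.

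Now suppose that $S^F(P,Q)=S^F(Q,Q)$. Rescale the two measures so that $t_F(P)=t_F(Q)=t_F(Q;P)=1$, and put $u=Q-P$. Choose an edge $ab$ and its reflection, with $a\in L$.

Place $u$ at $a$ and $b$, and $P$ elsewhere. By multilinearity and (3), the resulting density is at most $1-2+1=0$. By (4), it equals $\int W\langle\eta_u,\eta_u\rangle\,dP^{\otimes M}$, where $\eta_u$ is the measure $\eta$ with $u$ at $a$.

For $W P^{\otimes M}$-almost every $x_M$, injectivity therefore shows that the marginal of $\eta_u$ on the coordinates with $m(v,\sigma v)>0$ vanishes. In particular, its marginal on $x_a$ vanishes. This marginal is $\zeta u$ for a function $\zeta\ge0$, so the total mass $\int\zeta\,d|u|$ of $\eta_{|u|}$ is zero. By (4), $t_F(|u|;P)=0$.

The negative part $u^-$ is dominated by both $|u|$ and $P$. Hence $t_F(u^-)=0$ and $u^-=0$. Then $1=t_F(P+u)\ge1+t_F(u)$ forces $u=0$. The original distributions are proportional, and thus equal. ∎

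Inequality (3) and the AM–GM inequality also show that $(n-1)t_F(P)-n\,t_F(\delta_y;P)$ is proper. This companion score has an unbiased estimator from $n$ samples. For the segment, it is the kernel score.

## 3 From Disentanglement to Graphs

In this section, we first derive the product rule and prove Theorem 3, without using smoothness. We then show that a smooth score comes from a single graph. All outcome spaces are finite from now on.

### 3.1 The Product Rule

**Proposition 1.** *Let $S$ be a kernel-based proper score that disentangles. Then $S=\beta-\alpha R$ with $\alpha>0$, where $R(\delta_y,y)=1$ and*
$$
R(P\otimes P',Q\otimes Q')=R(P,Q)\,R(P',Q').
\tag{5}
$$
*The positively homogeneous extension $G$ of $P\mapsto R(P,P)$ to nonnegative measures is nonnegative, sublinear and multiplicative. There is $p\in(1,\infty)$ such that*
$$
G(\nu+\nu')^p=G(\nu)^p+G(\nu')^p\qquad\text{for all orthogonal }\nu,\nu'.
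\tag{6}
$$

*Proof.* Adjoin a point $o$ orthogonal to all others, and put $z(P)=S(P,o)$ and $H(P)=S(P,P)$. By axiom 1, $S(P,y)=z(P)$ whenever $y$ is orthogonal to the support of $P$. Let $\beta=z(\delta)$ be the value for a point mass.

*The function $z$ is constant.* Let $k$ be nonsingular, and let $\tilde P$ be the copy of $P$ on an orthogonal copy of $\mathcal Y$. Strict propriety gives $z(P)=S(P,\tilde P)>H(\tilde P)=H(P)$. Each $s\in[H(P),z(P)]$ equals $S(P,Q)$ for a mixture $Q$ of $P$ and $\delta_o$, and then
$$
\Phi(\beta,s)=S(\delta\otimes P,\delta_o\otimes Q)=z(P).
$$
Thus two pairs $(k,P)$ have the same $z$ whenever their intervals meet. The intervals are nondegenerate and vary continuously, so $z$ is locally constant on the convex set of pairs with $k$ nonsingular. This set contains point masses and is dense. Hence $z\equiv\beta$.

*The product rule.* Put $\alpha=\beta-H(\delta)>0$ and $R=(\beta-S)/\alpha$. Let $\Psi$ be the function that combines the values of $R$ as $\Phi$ combines those of $S$. For attained values $r,r'$, axiom 1 gives $\Psi(1,r')=r'$. Mixing $Q$ with $\delta_o$ gives $\Psi(sr,r')=s\Psi(r,r')$ for $s\in[0,1]$. Together, these imply $\Psi(r,r')=rr'$ whenever $r>0$.

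For nonsingular $k$, we have $R(P,P)>0$, so (5) holds for all $Q$ near $P$. Both sides are affine in $Q$, so it holds for all $Q$. Continuity extends it to singular $k$.

*The exponent.* By propriety, $G(\nu)=\max_P\sum_yR(P,y)\nu(y)$, so $G$ is sublinear. Choosing $P=\delta_o$ gives $G\ge0$. Choosing $P$ proportional to $\nu$ gives $G(\nu+\nu')\ge G(\nu)$ for orthogonal measures.

The rest follows the method of Aubrun and Nechita (2011). Let $\gamma_N$ be the value of $G$ at the counting measure on $N$ orthogonal points. This sequence is multiplicative and nondecreasing, so it is a power of $N$. For the uniform distribution $U$ on two orthogonal points, strict propriety gives
$$
\tfrac12=R(\delta_1,U)<R(U,U)=\tfrac12\big(R(U,1)+R(U,2)\big)<1.
$$
Hence $1<\gamma_2<2$, and $\gamma_N=N^{1/p}$ with $1<p<\infty$.

For orthogonal $\nu,\nu'$, expand $(\nu+\nu')^{\otimes N}$ into $2^N$ mutually orthogonal terms. By axiom 1 and multiplicativity, the value of $G^p$ at the sum of the terms with $j$ factors $\nu$ is
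$$
c_j=\binom Nj G(\nu)^{pj}G(\nu')^{p(N-j)}.
$$
Consequently, $\max_jc_j\le G(\nu+\nu')^{pN}\le(N+1)^p\max_jc_j$. Taking $N$-th roots and letting $N\to\infty$ gives (6). ∎

If $P$ has full support and $G$ is differentiable at $P$, the maximum formula for $G$ gives
$$
R(P,y)=\frac{\partial G}{\partial\nu(y)}(P).
\tag{7}
$$
In particular, every disentangling score reduces to a pseudospherical score for the identity kernel, since there $G=\|\cdot\|_p$.

### 3.2 Uniqueness under Vanishing Alignment

*Proof of Theorem 3.* The kernel spherical score has the property because inner products and norms factorize over tensor products (Gruber et al., 2024). Conversely, let $S$ have the property, and take $G$ and $p$ from Proposition 1.

Suppose that $\mu_{P_1}=\mu_{P_2}$. Give $\{1,2\}$ the identity kernel. The mean embedding of $sP_1\otimes\delta_1+(1-s)P_2\otimes\delta_2$ factorizes, so its value of $G$ is the product of the values at its marginals. With (6), this gives
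$$
G\big(sP_1+(1-s)P_2\big)^p=\frac{s^pG(P_1)^p+(1-s)^pG(P_2)^p}{s^p+(1-s)^p}.
$$
The left side is convex on $[0,1]$. The right side has derivative zero at both endpoints. The function is therefore constant, and $G(P_1)=G(P_2)$.

Next, take two pairs $(k,P)$ and $(k',P')$ with $\|\mu_P\|=\|\mu_{P'}\|$. This norm is positive. Join the two feature spaces by identifying $\mu_P$ with $\mu_{P'}$ and making their orthogonal complements orthogonal to each other. The kernel between the two outcome spaces becomes $\langle\phi(x),\mu_P\rangle\langle\phi'(y),\mu_{P'}\rangle/\|\mu_P\|^2\ge0$, so the joint kernel is admissible. By the previous paragraph, $G(P)$ depends only on $\|\mu_P\|$.

For identity kernels, $\|P\|_p$ is thus a function of $\|P\|_2$. Compare $(\frac12,\frac12)$ with distributions of the same $2$-norm that have one large atom and $N$ equal small ones. Letting $N\to\infty$ gives $2^{1/p-1}=2^{-1/2}$, so $p=2$. Since $\|P\|_2$ takes every value in $(0,1]$, we get $G(P)=\|\mu_P\|$ for all kernels. Equation (7) and continuity identify the score. ∎

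### 3.3 Smooth Scores Are Given by One Graph

**Proposition 2.** *If $S$ in Proposition 1 is smooth, then $p=n$ is an integer, and there is a connected vertex-transitive graph $F$ on $n$ vertices with*
$$
G(\nu)=t_F(\nu)^{1/n},\qquad R(P,y)=\frac{t_F(\delta_y;P)}{t_F(P)^{1-1/n}}.
$$
*The graph is unique up to isomorphism.*

*Proof.* By (6), $G(\delta_o+s\nu)^p=1+s^pG(\nu)^p$ for $s\ge0$. The left side is smooth at $s=0$, so $p$ is an integer $n\ge2$. Differentiating $n$ times shows that $G(\nu)^n$ is a homogeneous polynomial of degree $n$ in $\nu$, with coefficients that are smooth in $k$.

Let $T_k$ be the associated symmetric $n$-linear form. For an admissible kernel $K$ on $\{1,\dots,n\}$, put $\Theta(K)=T_K(\delta_1,\dots,\delta_n)$. By axiom 1, $\Theta$ is invariant under relabeling, and
$$
G(\nu)^n=\sum_{x_1,\dots,x_n}\Theta\big((k(x_i,x_j))_{i,j}\big)\,\nu(x_1)\cdots\nu(x_n).
$$
Compare the coefficients of $\prod_i\nu(i)\nu'(i)$ in $G(\nu\otimes\nu')^n=G(\nu)^nG(\nu')^n$. This gives
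$$
\frac1{n!}\sum_{\pi}\Theta(K\circ K'^{\pi})=\Theta(K)\,\Theta(K'),
\tag{8}
$$
where $\circ$ is the entrywise product and $K'^\pi$ is $K'$ relabeled by the permutation $\pi$.

Let $K_s$ have all off-diagonal entries equal to $s\in[0,1]$. By (8), $\Theta(K\circ K_s)=\Theta(K)\Theta(K_s)$. The function $s\mapsto\Theta(K_s)$ is multiplicative, smooth on $[0,1]$, and equal to one at $s=1$. It is therefore $s^r$ for an integer $r\ge0$. Differentiating $\Theta(K\circ K_s)=s^r\Theta(K)$ exactly $r$ times at zero shows that $\Theta$ is a polynomial in the off-diagonal entries.

For a graph $F$ on $n$ vertices, let $\Theta_F$ be the average of the monomial $\prod_{ij\in E}K_{ij}$ over all relabelings. These polynomials are linearly independent for non-isomorphic graphs, because the admissible kernels have nonempty interior in the off-diagonal coordinates. Writing $\Theta=\sum_Fc_F\Theta_F$ turns (8) into
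$$
\sum_Fc_F\,\Theta_F(K)\Theta_F(K')=\sum_{F,F'}c_Fc_{F'}\,\Theta_F(K)\Theta_{F'}(K').
$$
Thus $c_F^2=c_F$ and $c_Fc_{F'}=0$ for $F\ne F'$. As $\Theta\neq 0$, we obtain $G^n=t_F$ for a unique $F$.

At the counting measure on two orthogonal points, $t_F$ equals $2^j$, where $j$ is the number of components of $F$. By (6) it equals $2$, so $F$ is connected.

Let $t_v$ be the density with $\delta_y$ at $v$ and $P$ elsewhere. By (7) and continuity, $R(P,y)=t_F(P)^{1/n-1}\frac1n\sum_vt_v$. Applying (5) to two copies of $(P,\delta_y)$ gives
$$
\frac1n\sum_vt_v^2=\Big(\frac1n\sum_vt_v\Big)^2,
$$
so all $t_v$ are equal. Take $\mathcal Y=\{1,\dots,n\}$ and $y=n$. The coefficient of $P(1)\cdots P(n-1)$ in $t_v$ is the sum of the edge monomials of all labelings of $F$ in which $v$ has label $n$. Equality of these polynomials for $v$ and $v'$ gives an automorphism from $v$ to $v'$. ∎

## 4 From Propriety to Reflections

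In this section, we show that propriety forces the graph to have reflections. Throughout, $F$ is connected and vertex-transitive with $n\ge2$, and $t_F^{1/n}$ is sublinear on nonnegative measures for every admissible kernel. Let $E(v)$ be the set of edges at $v$, and $d=|E(v)|$.

**Definition 4.** A **reflection** of $F$ is an involutive automorphism $\sigma$ with a partition $V=L\sqcup\sigma L\sqcup M$ such that:

- $M$ is the set of fixed vertices;
- $L$ induces a connected subgraph;
- there are edges between $L$ and $\sigma L$, and each of them joins a vertex to its image.

We say that $\sigma$ **flips** these edges.

**Proposition 3.** *For every nonempty proper subset $X\subset V$, some edge between $X$ and $V\setminus X$ is flipped by a reflection.*

We fix $X$ for the rest of the section. We first derive a second-order inequality, turn it into a random self-map of $F$, and then iterate this map to extract a reflection.

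### 4.1 An Inequality for Each Cut

Let $B_{xy}(u,u')$ be the density with $u$ at $x$, $u'$ at $y$, and a nonnegative measure $\nu$ elsewhere. Put
$$
B(u,u'):=\sum_{x\in X,\;y\notin X}B_{xy}(u,u').
$$

**Lemma 2.** *We have $B(u,u)\ge0$ for all $\nu\ge0$ and all signed measures $u$.*

*Proof.* We recover (3) by the tensor power argument of Hatami (2010). If $t_F(\nu_v)\le1$ for all $v$ and $N$ is even, then
$$
t_F((\nu_v)_v)^N\le t_F\Big(\sum_v\nu_v^{\otimes N}\Big)\le n^n.
$$
The first inequality holds because the middle term expands into $N$-th powers. The second is sublinearity. Letting $N\to\infty$ and rescaling gives (3).

By continuity, we may assume that $\nu$ has full support. Let $t_X(\varepsilon)$ be the density with $\nu+\varepsilon u$ on $X$ and $\nu$ elsewhere. For small $|\varepsilon|$, inequality (3) and the AM–GM inequality give
$$
t_X(\varepsilon)\le\frac{|X|}n\,t_F(\nu+\varepsilon u)+\Big(1-\frac{|X|}n\Big)t_F(\nu).
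$$
By vertex-transitivity, the terms of order zero and one agree, and $\sum_{y\ne x}B_{xy}(u,u)$ does not depend on $x$. The coefficient of $\varepsilon^2$ on the right is therefore $\frac12\sum_{x\in X}\sum_{y\ne x}B_{xy}(u,u)$. On the left, it is the same sum restricted to $y\in X$. The difference is $\frac12B(u,u)$. ∎

The lemma also holds for nonnegative p.s.d. kernels $\kappa$ with any positive diagonal. Since $F$ is $d$-regular, we may divide $\kappa(x,y)$ by $\sqrt{\kappa(x,x)\kappa(y,y)}$ and weight all measures by $\kappa(x,x)^{d/2}$.

### 4.2 Random Folds

A **dart** is a pair $(v,e)$ with $e\in E(v)$. A **morphism** consists of maps $f:V\to V$ and $g:E\to E$ such that $\tau(v,e):=(f(v),g(e))$ maps darts to darts. We identify the morphism with $\tau$ and call $g(e)$ the *label* of $e$. The two endpoints of an edge may have the same image.

A **parity set** for $\tau$ is a set $A\subseteq E$ for which every vertex $v$ is of one of two kinds:

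- $v$ is **even** if each element of $E(f(v))$ labels an even number of edges in $A\cap E(v)$;
- $v$ is **odd** if each element of $E(f(v))$ labels an odd number of them.

By regularity, an odd vertex has $E(v)\subseteq A$, and $g$ maps $E(v)$ bijectively onto $E(f(v))$.

Let $\mathcal C$ be the set of pairs of adjacent vertices with exactly one member in $X$. For $I,J\in\mathcal C$, a **fold from $J$ to $I$** is a morphism such that $f^{-1}(I)=J$, the map $f$ is constant on $J$, and both members of $J$ are odd for some parity set.

Folds can be composed. Let $\tau_1$ be a fold from $J$ to $I$ and $\tau_2$ a fold from $J'$ to $J$, with parity sets $A_1$ and $A_2$. For $\tau_1\tau_2$, use $A_2\cap g_2^{-1}(A_1)$. A vertex that is even for $\tau_2$ stays even. A vertex $v$ that is odd for $\tau_2$ receives the parity of $f_2(v)$ for $\tau_1$. Hence $\tau_1\tau_2$ is a fold from $J'$ to $I$.

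**Lemma 3.** *For some $I\in\mathcal C$, there is a random fold $\tau$ from $I$ to $I$ such that*
$$
\mathbb E\,|\tau^{-1}(h)|=1\qquad\text{for every dart }h.
\tag{9}
$$

*Proof.* We use a kernel version of the parity construction of Cai, Fürer and Immerman (1992); compare also the oddomorphisms of Roberson (2022). The outcomes are the pairs $(w,\omega)$ with $w\in V$ and $\omega\in\{\pm1\}^{E(w)}$. Given weights $r_h>0$ on the darts, put
$$
\kappa\big((w,\omega),(w',\omega')\big)=\sum_{e\in E(w)\cap E(w')}r_{(w,e)}\,r_{(w',e)}\,(1+\omega_e\omega'_e).
\tag{10}
$$
This kernel is nonnegative, is a sum of p.s.d. kernels of rank one, and has a positive diagonal.

Let $U_w$ be the uniform distribution on the outcomes with first coordinate $w$, and let $\chi(w,\omega)=\prod_e\omega_e$. For any $I=\{a,b\}\in\mathcal C$, put
$$
\nu=\sum_{w\notin I}(1+\chi)U_w,\qquad u_a=\chi U_a,\qquad u_b=\chi U_b.
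$$

Consider a density $B_{xy}$ with arguments in $\{u_a,u_b\}$. We expand it by choosing the first coordinate $f(v)$ at every vertex, a summand $g(e)$ of (10) at every edge, and the set $A$ of edges at which we take $\omega_e\omega_e'$ rather than $1$. The pair $(f,g)$ is a morphism $\tau$, and it carries the monomial
$$
r^\tau=\prod_hr_h^{|\tau^{-1}(h)|}.
$$
Averaging the signs at a vertex against $1+\chi$ gives one if the vertex is even or odd, and zero otherwise. Averaging against $\chi$ gives one if it is odd, and zero otherwise. So each surviving term is a monomial with coefficient one.

In a surviving term of $B_{xy}(u_a,u_a)$, the vertex $x$ is odd. One of its edges is therefore labeled by an edge joining $a$ and $b$. The other endpoint is mapped into $I$, so it is $y$. Thus every term of $B(u_a,u_a)$ comes from a fold from some $J\in\mathcal C$ to $I$. The same holds for $B(u_b,u_b)$.

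The identity morphism with $A=E$ contributes $\prod_hr_h$ to $B(u_a,u_b)+B(u_b,u_a)$. Lemma 2 with $u=u_a-u_b$ now gives
$$
\prod_hr_h\le B(u_a,u_a)+B(u_b,u_b)\qquad\text{for all }r>0.
$$
The all-ones vector must lie in the convex hull of the exponent vectors on the right. Otherwise, a separating vector $\xi$ would violate the inequality for $r_h=e^{s\xi_h}$ and large $s$. So every $I\in\mathcal C$ has a random fold to $I$, from a random pair in $\mathcal C$, that satisfies (9).

Passing from $I$ to this random pair defines a finite Markov chain on $\mathcal C$. Start it at a recurrent state $I$, and let $\tau_1,\tau_2,\dots$ be the successive folds. By (9), the sequence $|(\tau_1\cdots\tau_j)^{-1}(h)|$ is a bounded martingale starting at one. Stopping at the first return to $I$ gives the required fold. ∎

### 4.3 Extracting a Reflection

Fix $I=\{a,b\}$ and $\tau$ from Lemma 3. Let $\Gamma$ be the finite semigroup generated by the possible values of $\tau$. Its elements are folds from $I$ to $I$. Their **type** is the value, $a$ or $b$, that the vertex map takes on $I$. A product has the type of its leftmost factor. A dart at $a$ has two preimages under type $a$ and none under type $b$. By (9), $\tau$ therefore has type $a$ with probability $1/2$.

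Call $\rho\in\Gamma$ **minimal** if its image on darts has the least possible size. Any product with a minimal factor is minimal. Every $\theta\in\Gamma$ is injective on the image of a minimal $\rho$, so $\theta\rho$ has the same fibers as $\rho$.

**Lemma 4.** *Suppose that a dart $h$ lies in the image of every element of type $a$. Then $|\rho^{-1}(h)|\le2$ for every minimal $\rho$ of type $a$.*

*Proof.* We first show that $|\rho^{-1}(h)|$ does not depend on $\rho$, using an argument of Friedman (1990). By (9), the Markov chain $h'\mapsto\tau(h')$ is doubly stochastic. The darts thus split into closed irreducible classes. In the class of $h$, choose a largest set $D$ that some $\theta_0\in\Gamma$ maps to a single dart.

Each possible $\tau^{-1}(D)$ lies in the same class and is mapped to at most one dart by $\theta_0\tau$. Its size is therefore at most $|D|$. Its expected size is $|D|$, so equality always holds. By induction, $|\theta^{-1}(D)|=|D|$ for all $\theta\in\Gamma$.

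Choose $\theta$ with $\theta(h)\in D$. The set $(\theta\rho)^{-1}(D)$ contains the nonempty fiber $\rho^{-1}(h)$ and lies in one fiber of $\theta_0\theta\rho$. By minimality, it equals $\rho^{-1}(h)$. Hence $|\rho^{-1}(h)|=|D|$.

A product of $N$ independent copies of $\tau$ satisfies (9) and has type $a$ with probability $1/2$. It is minimal with probability tending to one, since a fixed word representing a minimal element eventually occurs. Hence $1\ge|D|/2$. ∎

*Proof of Proposition 3.* Multiply a minimal element on the left by an element of type $a$, and take an idempotent power. This gives a minimal idempotent $\rho=(f,g)$ of type $a$. Fix a parity set $A$ for which $a$ and $b$ are odd. Let $L$ be the component of $a$ in the subgraph induced by the odd vertices that are fixed by $f$. At each $w\in L$, the idempotent $\rho$ permutes the darts, so it fixes them.

*Step 1: if an edge meets $L$, each of its darts that is fixed by $\rho$ has at most two preimages.*

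Let $\theta$ have type $a$, and let $\rho'$ be an idempotent power of $\theta\rho$. It fixes the vertex $a$ and is injective on the darts fixed by $\rho$.

Suppose that $\rho'$ fixes a vertex $w\in L$. Then it permutes the darts at $w$, and so fixes them. Let $e$ join $w$ to $w'$, with $(w',e)$ fixed by $\rho$. Then $\rho'(w',e)$ is a dart of $e$, and it differs from $(w,e)$ by injectivity. So $\rho'$ fixes $(w',e)$ and $w'$.

As $L$ is connected, $\rho'$ fixes all darts in question. They therefore lie in the image of $\theta$, and Lemma 4 applies.

*Step 2: definition of $\sigma$.*

Let $e$ be any edge, with endpoints $w$ and $w'$. Consider the subgraph formed by the edges in $A$ with label $e$. Its vertices of odd degree are exactly the odd vertices in $f^{-1}(\{w,w'\})$. Hence the numbers of odd vertices in $f^{-1}(w)$ and $f^{-1}(w')$ have the same parity. Over $a$ there are two, so by connectedness the number is always even.

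Each $w\in L$ thus has a second odd preimage $\sigma w$. By Step 1 it has no further preimage, since $w$ and $\sigma w$ already cover every dart at $w$ twice. The vertices $\sigma w$ are distinct, and none is fixed by $f$. Extend $\sigma$ to the involution that exchanges $L$ and $\sigma L$ and fixes all other vertices. Note that $\sigma a=b$.

*Step 3: $\sigma$ is a reflection.*

Let $e$ join $w\in L$ to $w'$. Let $e^*$ be the unique edge at $\sigma w$ with label $e$, and let $w''$ be its other endpoint. We show that $w''=\sigma w'$. Since $g(e)=e$, there are two cases.

*Case (i): $\rho(w',e)=(w,e)$.* Then $w'=\sigma w$ and $e^*=e$, so $w''=w=\sigma w'$.

*Case (ii): $\rho(w',e)=(w',e)$.* Then $f$ fixes $w'$, so $w'\notin\sigma L$ and $e^*\ne e$. The dart $(w,e)$ already has the two preimages $(w,e)$ and $(\sigma w,e^*)$. Hence $\rho(w'',e^*)=(w',e)$. By Step 1, the only preimages of $(w',e)$ are $(w',e)$ and $(w'',e^*)$. Both $e$ and $e^*$ belong to $A$.

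- If $w''\ne w'$, the label $e$ occurs exactly once at each of these vertices. Both are odd, so $w'\in L$ and $w''=\sigma w'$.
- If $w''=w'$, the label $e$ occurs exactly twice at $w'$. So $w'$ is even, $w'\notin L$, and $\sigma w'=w'=w''$.

The map $e\mapsto e^*$ is a bijection $E(w)\to E(\sigma w)$. Thus $m(w,w')=m(\sigma w,\sigma w')$ for all $w\in L$ and $w'\in V$, and $\sigma$ is an automorphism. Edges between $L$ and $\sigma L$ only arise in case (i). So $\sigma$ is a reflection that flips $ab$. ∎

## 5 From Reflections to Polytopes

In this section, we realize the graph as a polytope and complete the classification. Graphs whose reflections fix no vertices lead to Cayley graphs of Coxeter groups (Tits, 1974; Marc, 2017). Here we must allow fixed vertices. We use an eigenspace of a weighted Laplacian, an idea related to the spectral representations of Ivrissimtzis and Peyerimhoff (2013).

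### 5.1 A Spectral Realization

**Proposition 4.** *Let $F$ be a connected graph with $n\ge2$ in which every cut contains a flipped edge. Then $F$ is a Wythoff graph, and each edge is flipped by exactly one reflection, up to exchanging its sides.*

*Proof.* We start with an observation.

> $(*)$ Let $F'$ be a spanning subgraph that is invariant under all automorphisms of $F$. Let $ab$ be the first edge of a shortest path in $F'$ from $a$ to $z$. If $\sigma$ flips $ab$ and $a\in L$, then $z\in\sigma L$.

Otherwise, applying $\sigma$ to the vertices of the path that lie in $\sigma L$ would give a shorter walk in $F'$ from $a$ to $z$.

The flipped edges form a connected invariant spanning subgraph. So $F$ is vertex-transitive, and by $(*)$ any two distinct vertices lie on opposite sides of some reflection. In particular, every edge is flipped.

*Choice of weights.* Give the adjacent pairs positive weights that are invariant under all automorphisms, and let $\Delta$ be the weighted Laplacian. For a reflection $\sigma$, identify the functions satisfying $\psi\circ\sigma=-\psi$ with $\mathbb R^L$. On this space, $\Delta$ is an irreducible symmetric matrix with nonpositive off-diagonal entries. By the Perron–Frobenius theorem, its least eigenvalue $\lambda_\sigma$ is simple, with an eigenfunction $\psi_\sigma$ that is positive on $L$. Since $F$ is connected, $\lambda_\sigma>0$.

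Let $\mathcal R$ be the set of reflections that attain $\lambda=\min_\sigma\lambda_\sigma$. Choose the weights so that $\mathcal R$ is as large as possible. We claim that it contains all reflections.

Suppose not. For $\sigma\in\mathcal R$ and $\sigma'\notin\mathcal R$, the function $\psi_\sigma-\psi_\sigma\circ\sigma'$ lies in $\ker(\Delta-\lambda)$ and is antisymmetric under $\sigma'$. Since $\lambda<\lambda_{\sigma'}$, we get
$$
\psi_\sigma\circ\sigma'=\psi_\sigma.
\tag{11}
$$
Let $F'$ be the invariant spanning subgraph of edges flipped by members of $\mathcal R$. Multiply all other weights by $s\in[0,1]$.

For $\sigma\in\mathcal R$, equation (11) shows that $\psi_\sigma$ is constant along each rescaled edge. It remains an eigenfunction that is positive on $L$, so $\lambda_\sigma(s)=\lambda$ for $s>0$.

For $\sigma'\notin\mathcal R$, take a vertex $x\ne\sigma'x$. By $(*)$ and (11), these two vertices lie in different components of $F'$. The difference of the indicators of these components shows that $\lambda_{\sigma'}(0)=0$.

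By continuity, $\min_{\sigma'\notin\mathcal R}\lambda_{\sigma'}(s)=\lambda$ for some $s\in(0,1)$. This contradicts the choice of the weights and proves the claim.

*The polytope.* Let $Z=\ker(\Delta-\lambda)$. Each reflection $\sigma$ acts orthogonally on $Z$, and its eigenspace for $-1$ is $\mathbb R\psi_\sigma$. So it acts as a Euclidean reflection.

Let $\hat v$ be the orthogonal projection of $\delta_v$ onto $Z$. The map $v\mapsto\hat v$ is equivariant, and $\langle\hat v,\psi_\sigma\rangle=\psi_\sigma(v)$. Hence the geometric and combinatorial sides of each reflection agree. The points $\hat v$ are therefore distinct. They have equal norms, so they are the vertices of their convex hull $\Pi$.

Fix a vertex $a$. We show that every $\hat z-\hat a$ is a nonnegative combination of the vectors $\hat b-\hat a$ with $b$ adjacent to $a$ in $F$. We use induction on the distance from $a$ to $z$. Let $\sigma$ flip the first edge $ab$ of a shortest path. Then $\sigma z$ is closer to $a$ than $z$ is. By $(*)$, the vector $\hat z-\widehat{\sigma z}$ is a positive multiple of $\hat b-\hat a$. This completes the induction.

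Each edge of $\Pi$ at $\hat a$ spans an extreme ray of the cone generated by all $\hat z-\hat a$. A line meets a sphere at most twice, so this edge is an edge of $F$.

Conversely, let $b_1,\dots,b_j$ be the neighbors of $a$ in $\Pi$, and suppose that $b$ is a further neighbor in $F$. A reflection that flips $ab_i$ does not flip $ab$, so $b$ does not lie on the side opposite to $a$. This means $\langle\hat b,\hat a-\hat b_i\rangle\ge0$. Since $\hat a-\hat b$ is a nonnegative combination of the vectors $\hat a-\hat b_i$, we get $\langle\hat b,\hat a-\hat b\rangle\ge0$. This is impossible for distinct points of equal norm.

Thus $F$ is the edge graph of $\Pi$ with multiplicities. A reflection that flips $ab$ acts as the Euclidean reflection in the bisector of $\hat a\hat b$. This proves uniqueness. It also shows that the edge reflections preserve $\Pi$ and the multiplicities. ∎

*Proof of Theorem 1.* Let $S$ be smooth and disentangle. Propositions 1 and 2 give its formula and a unique graph $F$, for which $t_F^{1/n}=G$ is sublinear. By Propositions 3 and 4, $F$ is a Wythoff graph.

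Conversely, (2) satisfies axiom 1. It is smooth because the polynomial $t_F(P)$ is positive on the compact domain. Theorem 2 gives disentanglement and propriety, which is strict for nonsingular kernels. ∎

### 5.2 Signed Kernels

*Proof of Theorem 4.* Sufficiency follows from Lemma 1.

For necessity, note that the vertices of a polytope in an open half-space induce a connected graph. The edge reflections are therefore reflections in the sense of Definition 4. By Proposition 4, there are no others.

If $S^F$ is proper for signed kernels, then $t_F^{1/n}$ is a maximum of linear functions for each such kernel. The proof of Lemma 2 then applies to signed kernels. In (10), replace $1+\omega_e\omega_e'$ by $\omega_e\omega_e'$. Only the parity set $A=E$ now occurs, and composition preserves this property. For every cut, Section 4.3 thus produces a reflection $\sigma$ from an idempotent $\rho=(f,g)$ with $A=E$.

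A vertex in the mirror $M$ has a neighbor in $L$, because it does not maximize the signed distance to the mirror. By case (ii) of Step 3, every vertex of $M$ is therefore even and fixed by $f$. All other vertices are mapped into $L$.

Take adjacent $w,w'\in M$. By the previous paragraph, the edges at $w$ whose labels join $w$ and $w'$ are exactly the edges that join $w$ and $w'$. Since $w$ is even and $A=E$, their number $m(w,w')$ is even.

So the edges whose mirrors contain only even multiplicities meet every cut. They form a connected invariant spanning subgraph. By $(*)$, every edge is flipped by the reflection of one of them. Hence all mirrors contain only even multiplicities. ∎

## 6 Conclusion and Outlook

### 6.1 Summary

The question of Gruber (2025) has two answers, depending on what is assumed about the parts. For independent parts, the smooth disentangling scores form a countable family indexed by Wythoff graphs, with the kernel spherical score as its simplest member. If the factorization must hold whenever the kernel alignment vanishes, only that member remains.

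### 6.2 Open Challenges

Smoothness cannot be dropped from Theorem 1. For every real $p>1$, the score
$$
-\frac{\langle\phi(y),\Sigma_P^{p-1}\phi(y)\rangle}{(\operatorname{tr}\Sigma_P^p)^{1-1/p}}
$$
factorizes, and it is proper by Hölder's inequality for Schatten norms. The kernel log score based on Bach (2022) is additive, but it takes infinite values and lies outside Definition 1. Proposition 1 constrains the non-smooth scores, but we do not classify them.

Further, our necessity proof tests the score on the kernels (10). A score that only has to be defined for RBF kernels is subject to fewer constraints, and that classification remains open. Last, we have not studied how the choice of polytope affects the power of a model comparison in practice.
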